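# Least Generalizations of Two Function-Free Clauses under Implication Can Be Doubly Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plotkin's relative θ-subsumption allows a hypothesis to be used only once in the derivation of an example. We determine the cost of relaxing this restriction, for hypotheses that are single full clauses over a finite function-free language without equality. With one use, two examples have a least generalization with quadratically many terms. With $k$ uses, for any fixed $k\ge2$, they need not have one at all. With unlimited use, that is, under implication, a least generalization exists relative to every theory. However, it can be doubly exponential when arities are bounded, and triply exponential otherwise, already for two definite clauses and the empty theory. We give upper bounds of the same heights. For every fixed arity bound of at least two, deciding whether some clause implies all positive examples and no negative one is co2NEXPTIME-complete. Hardness needs only two positive examples, one negative example and no theory.

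**Keywords:** relative generalization, implication, full clauses, lower bounds

## 1. Introduction

Bottom-up methods in inductive logic programming (ILP) look for a least general clause that accounts for the examples. In Plotkin's (1971) framework, a clause accounts for an example if the example can be derived from the background theory with a single use of that clause. Idestam-Almquist (1997) showed how to compute least generalizations of full clauses in this sense: saturate each example with the theory, and then generalize without the theory. Yamamoto (1997) proved a corresponding completeness theorem for arbitrary clausal theories.

One use is often too few, since a recursive clause is applied repeatedly, and a disjunctive theory may call for one application per case. The relation of real interest is therefore implication. Idestam-Almquist (1997) closes by suggesting that saturation be combined with his earlier technique for generalization under implication (Idestam-Almquist, 1995). Nienhuys-Cheng and de Wolf (1996) proved that least generalizations of function-free clauses under implication exist and are computable, by a very expensive construction. To our knowledge, no superpolynomial lower bound for two clauses has been given, so a cheap method remained possible.

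We show that there is none. Our main results are the following.

- One use is the only finite positive number of uses for which least generalizations always exist (Theorem 4).
- For a fixed language of maximal arity $a\ge2$ with enough binary predicates, the least generalization under implication of two clauses with $n$ variables needs $2^{2^{\Theta(n^a)}}$ variables in the worst case (Theorems 2 and 5).
- The growth is not confined to least generalizations. Three definite clauses can force *every* consistent clause to be doubly exponential, and each further use can cost about as much as a further example (Theorems 3 and 6).
- For every fixed arity bound of at least two, the existence of a consistent clause is co2NEXPTIME-complete (Theorem 7).

The closest earlier lower bounds concern θ-subsumption with an unbounded number of examples. There generalizations grow exponentially (Muggleton & Feng, 1990), and consistency is coNEXPTIME-complete (Willard, 2010; ten Cate & Dalmau, 2015). Larger bounds are known for queries under description logic ontologies (Gutiérrez-Basulto, Jung & Sabellek, 2018). Our lower bounds use two positive examples and no background knowledge.

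Throughout, the language has finitely many predicate symbols and constants, no other function symbols, and no equality. Clauses and theories are finite, and a hypothesis is a single clause. The *head* of a clause consists of the atoms occurring positively, and the *body* of those occurring negatively. The variable assumption of Idestam-Almquist (1997) is not needed.

Section 2 gives the definitions. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 discusses the results.

## 2. Generalization with repeated use of a clause

We write $C\preceq E$ if $C$ *θ-subsumes* $E$, that is, if $C\theta\subseteq E$ for some substitution θ. Every nonempty finite set of clauses $\{F_1,\dots,F_j\}$ has a *least general generalization* (LGG), a clause $G$ such that $C\preceq G$ if and only if $C\preceq F_i$ for all $i$ (Plotkin, 1970). Plotkin's algorithm uses at most one term for each $j$-tuple of terms. It returns a Horn clause when all the $F_i$ are Horn.

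We count the uses of a clause by counting its instances.

**Definition.** A clause $C$ *$k$-subsumes* a clause $E$ relative to a theory $T$ if there are substitutions $\theta_1,\dots,\theta_k$ such that
$$T\models\forall\,(C\theta_1\wedge\dots\wedge C\theta_k\rightarrow E).$$
It *implies* $E$ relative to $T$ if $T\cup\{C\}\models E$.

When $T\not\models E$, the case $k=1$ is relative θ-subsumption as defined by C-derivations (Plotkin, 1971). If no theory is mentioned, $T$ is empty.

**Definition.** A *$k$-generalization* of a set of clauses $S$ w.r.t. $T$ is a clause that $k$-subsumes every member of $S$ relative to $T$. It is *least* if every $k$-generalization implies it relative to $T$. Replacing $k$-subsumption by implication defines a *least generalization under implication* (LGI) of $S$ w.r.t. $T$.

This is a weak sense of "least", which makes negative results stronger. The least generalizations that we construct are least under θ-subsumption as well.

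**Definition.** Given a theory $T$ and two finite sets of clauses, the *positive* and the *negative examples*, a clause is *consistent* if, relative to $T$, it implies every positive example and no negative one.

**Example.** Let $T=\{(q(x)\leftarrow p(x))\}$, and let
$$\begin{aligned}
C&=(p(y)\leftarrow q(x),\ edge(x,y)),\\
E&=(p(c_3)\leftarrow p(c_1),\ edge(c_1,c_2),\ edge(c_2,c_3)).
\end{aligned}$$
Then $C$ 2-subsumes $E$ relative to $T$, with one instance per edge. The saturation $F$ of $E$ adds only $q(c_1)$ to the body. If exactly the body atoms of $F$ and $p(c_2)$ are true, then $C$ is true and $F$ is false. So $C\not\models F$, and saturating first and generalizing under implication afterwards misses $C$. □

## 3. Relative generalization using complete saturations

The example shows that cases must be distinguished before the theory is discarded. Let $\mathrm{dom}(E)$ consist of the variables of $E$ and the constants of the language. If this set is empty, add one variable.

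**Definition.** A *completion* of $E$ w.r.t. $T$ is a model $M$ of $T$ with domain $\mathrm{dom}(E)$, in which every term denotes itself and every literal of $E$ is false. The clause $F_M$ of all literals over $\mathrm{dom}(E)$ that are false in $M$ is a *complete saturation* of $E$. We say that $C\theta$ is *false in $M$* if $C\theta\subseteq F_M$.

Complete saturations arise by exhaustive or-introduction (Idestam-Almquist, 1995), after discarding the cases that $T$ excludes. The same case analysis is used to test containment of queries with negation (Ullman, 1997). The results of this section are simple consequences of that idea.

**Theorem 1 (Inverting repeated use).** *Let $C$ and $E$ be clauses and $T$ a theory.*

*a) $C$ implies $E$ relative to $T$ if and only if $C$ θ-subsumes every complete saturation of $E$.*

*b) $C$ $k$-subsumes $E$ relative to $T$ if and only if there are substitutions $\theta_1,\dots,\theta_k$ into $\mathrm{dom}(E)$ such that in every completion of $E$ some $C\theta_j$ is false.*

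**Proof:** Regard the variables in $\mathrm{dom}(E)$ as new constants, and let $\bar E$ be the set of complements of the literals of $E$. The completions of $E$ are the Herbrand models of $T\cup\bar E$. A set of clauses is unsatisfiable if and only if it has no Herbrand model. Applied to $T\cup\bar E\cup\{C\}$, this gives a).

For b), any variable of $C\theta_j$ outside $\mathrm{dom}(E)$ is universally quantified, and may be replaced by a member of $\mathrm{dom}(E)$. Now apply the same fact to $T\cup\bar E\cup\{C\theta_1,\dots,C\theta_k\}$. □

Thus implication is $k$-subsumption for some $k$. For $k=1$, part b) says that $C$ θ-subsumes the intersection of the complete saturations, which plays the role of the ordinary saturation.

In the rest of this section, $S=\{E_1,\dots,E_m\}$ is a nonempty set of clauses, none of them implied by $T$, with $|\mathrm{dom}(E_i)|\le n$. The language has $r$ predicate symbols, of arity at most $a$. An LGG of the $m$ intersections is a least 1-generalization of $S$, with at most $n^m$ terms. The next theorem is the counterpart for implication.

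**Theorem 2 (Relationship between LGI and LGG).** *An LGG of all complete saturations of all members of $S$ is an LGI of $S$ w.r.t. $T$. It can be chosen with at most $n^{m2^{rn^a}}$ terms.*

**Proof:** Let $G$ be such an LGG. By Theorem 1, a clause $C$ implies every member of $S$ relative to $T$ if and only if $C\preceq G$. Each example has at most $2^{rn^a}$ completions. □

Nienhuys-Cheng and de Wolf (1996) give a function-free theory relative to which no LGI exists. There is no conflict, since their argument uses an unlimited supply of constants.

**Theorem 3 (Upper bound for $k$ uses).** *If $C$ is a $k$-generalization of $S$ w.r.t. $T$, then there is a $k$-generalization $G$ with $C\preceq G$ and at most $n^{km}$ terms. If $C$ is consistent, so is $G$. If $C$ is Horn, so is $G$.*

**Proof:** Let $G$ be Plotkin's LGG of the $km$ instances of $C$ given by Theorem 1 b). Each of them includes an instance of $G$, so $G$ is a $k$-generalization. Since $C\preceq G$, every negative example implied by $G$ is implied by $C$. □

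If $T$ and $C$ are Horn, forward chaining needs one instance for each new atom and one for the final contradiction. Then $k=rn^a+1$ suffices. So, for Horn theories of bounded arity, a consistent Horn clause exists only if one of singly exponential size does. Full clauses turn out to behave differently.

## 4. Lower bounds using two definite clauses

From now on the constructions use the empty theory and no constants. They use one predicate $u$ of arity $a\ge1$, and the *auxiliary* symbols
$$first,\ next,\ read,\ nand,\ start,\ step_0,\ step_1,\ move_1,\ move_2,\ left,\ right.$$

Auxiliary atoms occur only in bodies, and they are abbreviations. The atom $\rho(x_1,\dots,x_j)$ stands for the binary atoms
$$\rho^1(w,x_1),\ \dots,\ \rho^j(w,x_j),$$
where $w$ is a new variable, called its *name*. Hence every predicate other than $u$ is binary.

A substitution that maps auxiliary atoms to auxiliary atoms extends to their names. Conversely, suppose that the true binary atoms of an interpretation are exactly those in the body of one of our clauses. Then an auxiliary atom can be satisfied only by a tuple listed in that body. We use both facts without further mention.

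Fix $n\ge1$. Let $R_n$ consist of the atoms
$$\begin{gathered}
first(z_1),\qquad next(z_j,z_{j+1})\quad(j<n),\\
read(z_j,b_1,z_j,f),\qquad read(z_j,b_0,t,z_j)\quad(j\le n).
\end{gathered}$$
All arguments, including $t$, $f$, $b_0$ and $b_1$, are variables. Let $X$ be a set of auxiliary atoms that do not use $first$, $next$ or $read$. Our two positive examples are
$$\begin{aligned}
E[X]&=(u(f,\dots,f)\leftarrow u(t,\dots,t),\ R_n,\ X),\\
E'&=(u(f,\dots,f)\leftarrow u(t,\dots,t),\ read(o,o,t,f),\ O),
\end{aligned}$$
where $O$ contains $\rho(o,\dots,o)$ for every auxiliary symbol ρ other than $read$. The clause $E'$ depends only on $a$.

Enlarging the language adds no clause that implies $E'$. To see this, take an interpretation that falsifies $E'$. A literal with a new predicate can be made true everywhere in it. For a literal with a non-variable argument, add a new element, let all constants and functions take it as their value, and interpret the atoms containing it so as to satisfy the literal. In both cases $E'$ remains false.

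Let $I=\{1,\dots,n\}^a$, and let Ω be the set of all functions $\omega:I\to\{0,1\}$.

**Definition.** For $i=(i_1,\dots,i_a)\in I$, the *probe* $P_i$ is the definite clause with head $u(y_{i,1},\dots,y_{i,a})$ whose body consists of

- the atom $u(x_{i,1},\dots,x_{i,a})$,
- the $first$ and $next$ atoms of $R_n$, and
- the atoms $read(z_{i_l},v_i,x_{i,l},y_{i,l})$ for $1\le l\le a$.

**Example.** For $n=a=1$, with some subscripts omitted, we have
$$\begin{aligned}
E[\emptyset]&=(u(f)\leftarrow u(t),\ first(z),\ read(z,b_1,z,f),\ read(z,b_0,t,z)),\\
P&=(u(y)\leftarrow u(x),\ first(z),\ read(z,v,x,y)).
\end{aligned}$$
If $u(z)$ is true in a completion, then $P$ has a false instance with $v=b_1$. If $u(z)$ is false, then it has one with $v=b_0$. So $P$ 2-subsumes $E[\emptyset]$, and $v$ reports the truth value of an atom that the example does not mention. □

In this way the single clause $E[X]$ acts as $2^{n^a}$ examples, one for each $\omega\in\Omega$. It can do so because $z_j$ occurs both as a third and as a fourth argument of $read$. The clause $E'$ keeps these two positions apart. This prevents a common generalization from using the same device to remain short.

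The next four theorems are proved in the appendix.

**Theorem 4 (No least generalization for bounded repeated use).** *For every $k\ge2$ there are two function-free definite clauses that have no least $k$-generalization.*

**Theorem 5 (Size of LGIs).** *For all $n,a\ge1$ there is a definite clause $E=E[X]$, with $O(n)$ variables and literals, such that every LGI of $\{E,E'\}$ has at least*
$$2^{2^{n^a}}$$
*variables.*

For fixed $a\ge2$, this matches Theorem 2 up to a constant factor in the top exponent. For $n=2$, the two clauses have length $O(a)$, while their LGI has at least $2^{2^{2^a}}$ variables. Theorem 2 is also triply exponential when arities are unbounded.

A learner might settle for any consistent clause. One small negative example removes that advantage. In the next theorem $a=1$.

**Theorem 6 (Size of consistent clauses).** *Let $n\ge1$, $d\ge2$ and $k=2^n$. There are definite clauses $E$ and $N$, with $O(n+d^2)$ and $O(n^3)$ literals respectively, such that the following holds for the positive examples $E,E'$ and the negative example $N$.*

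*a) Some consistent clause $k$-subsumes both $E$ and $E'$.*

*b) Every consistent clause has at least $d^k-1$ variables.*

For $d=2$, the bound is $2^{2^n}-1$. For $d^2\ge n$, the positive examples have $s=\Theta(d^2)$ variables in all, and the bound is $s^{\Omega(k)}$. Theorem 3 gives $s^{2k}$, so its exponent has the right order in $k$.

**Theorem 7 (Complexity of consistency).** *Fix an arity bound of at least two. Given a function-free theory and function-free positive and negative examples, deciding whether their language contains a consistent clause is co2NEXPTIME-complete. It is hard already for the empty theory, two positive examples of which one is fixed, and one negative example, all three being definite clauses.*

Under θ-subsumption, the problem for two positive examples and the empty theory is in coNP, since only their LGG has to be tested.

## 5. Concluding remarks

The single use permitted in a C-derivation is essential to the efficiency of relative generalization. Any larger finite allowance destroys the existence of least generalizations. An unlimited allowance restores it in finite function-free languages, at a doubly exponential cost for bounded arity. This cost lies in the size of the answer, so no combination of saturation with other techniques can avoid it.

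All these results concern hypotheses consisting of one clause. For unbounded arity we have bounded the size of LGIs, but we have not classified the consistency problem. We also do not know whether the lower bounds hold when a single binary predicate is the only symbol.

## Appendix

Lemmas 1 and 2 are used to prove Theorems 4 and 5. Together with Lemma 3 they also give Lemma 4, from which Theorems 6 and 7 follow.

For $\omega\in\Omega$, let $M_\omega$ be the completion of $E[X]$ whose true atoms are the body atoms of $E[X]$ and the atoms $u(z_{i_1},\dots,z_{i_a})$ with $\omega(i)=1$.

Let $\theta_\omega$ be the substitution that fixes every $z_j$, maps $v_i$ to $b_{\omega(i)}$, and maps
$$(x_{i,l},y_{i,l})\mapsto\begin{cases}(z_{i_l},f)&\text{if }\omega(i)=1,\\(t,z_{i_l})&\text{if }\omega(i)=0.\end{cases}$$

Let $M'$ be the completion of $E'$ in which only the body atoms of $E'$ are true.

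**Lemma 1.** *Let $i\in I$.*

*a) Let $M$ be any completion of $E[X]$, and let ω record the truth values in $M$ of the $u$-atoms over $z_1,\dots,z_n$. Then $P_i\theta_\omega$ is false in $M$.*

*b) Suppose that $read(z_{i_l},v,x_l,y_l)$ is in $R_n$ for $1\le l\le a$. Suppose also that $u(x_1,\dots,x_a)$ is true and $u(y_1,\dots,y_a)$ is false in $M_\omega$. Then $v=b_{\omega(i)}$.*

*c) If $P_i\eta$ is false in $M_\omega$, then $v_i\eta=b_{\omega(i)}$.*

**Proof:** Write $A=u(z_{i_1},\dots,z_{i_a})$.

a) The auxiliary atoms of $P_i\theta_\omega$ lie in $R_n$. If $\omega(i)=1$, the rest of the clause is $u(f,\dots,f)\leftarrow A$. Otherwise it is $A\leftarrow u(t,\dots,t)$. In both cases it is false in $M$.

b) If $v=b_1$, then $x_l=z_{i_l}$ for all $l$, so $A$ is true. If $v=b_0$, then $y_l=z_{i_l}$ for all $l$, so $A$ is false.

c) The $first$ and $next$ atoms force $z_j\eta=z_j$ for all $j$, so b) applies. □

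A *probing clause* is a union of probes, possibly with further auxiliary body atoms. These further atoms must not use $read$ or any variable $x_{i,l}$ or $y_{i,l}$.

**Lemma 2.** *Let $C$ be a probing clause. Then $C\preceq E'$. Moreover, if $C\models G$ and $G\models E'$, then $C\preceq G$.*

**Proof:** For the first claim, map every $x_{i,l}$ to $t$, every $y_{i,l}$ to $f$, and the other variables, apart from names, to $o$.

Now suppose that $C\models G$ and $G\models E'$. By Theorem 1, some instance $G\sigma$ is false in $M'$. In particular, $G$ is not a tautology. Let $M$ be the interpretation on $\mathrm{dom}(G)$ whose true atoms are

- the body atoms of $G$, and
- the $u$-atoms that σ maps to $u(f,\dots,f)$ and that are not in the head of $G$.

Then $M$ is a completion of $G$, so some $C\tau$ is false in $M$. We show that $C\tau\subseteq G$.

The body atoms of $C\tau$ other than $u$-atoms are true in $M$, so they belong to the body of $G$. Hence σ maps them into the body of $E'$. The only $read$ atom of $E'$ is $read(o,o,t,f)$, so $x_{i,l}\tau\sigma=t$ and $y_{i,l}\tau\sigma=f$ for every probe $P_i$ in $C$.

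A $u$-atom in the body of $C\tau$ is true in $M$, and σ maps it to $u(t,\dots,t)$. So it is in the body of $G$. An atom in the head of $C\tau$ is false in $M$, and σ maps it to $u(f,\dots,f)$. So it is in the head of $G$. □

**Proof of Theorem 4:** Take $a=1$, choose $n$ with $2^n>k$, and let $E=E[\emptyset]$. The instance $P_i\theta_\omega$ depends only on $\omega(i)$. By Lemma 1 a) and Theorem 1 b), every probe therefore 2-subsumes $E$. It also θ-subsumes $E'$, so it is a $k$-generalization of $\{E,E'\}$.

Suppose that $G$ is a least $k$-generalization. Then $P_i\models G\models E'$, and Lemma 2 gives substitutions $\tau_i$ with $P_i\tau_i\subseteq G$.

Let $\eta_1,\dots,\eta_k$ be given by Theorem 1 b) for $G$ and $E$. For each ω, some $G\eta_j$ is false in $M_\omega$. By Lemma 1 c), we then have $v_i\tau_i\eta_j=b_{\omega(i)}$ for all $i$. So $j$ determines ω, and $k\ge2^n$, a contradiction. □

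**Proof of Theorem 5:** Let $E=E[X]$, where
$$X=\{nand(b_\alpha,b_\beta,b_{1-\alpha\beta})\mid\alpha,\beta\in\{0,1\}\}.$$
Introduce a variable $v_\varphi$ for every function $\varphi:\Omega\to\{0,1\}$. When φ is the projection $\omega\mapsto\omega(i)$, this variable is $v_i$. Let $C$ be the union of all probes together with all body atoms
$$nand(v_\varphi,v_\psi,v_{1-\varphi\psi}).$$

Extend $\theta_\omega$ by $v_\varphi\mapsto b_{\varphi(\omega)}$. It maps the $nand$ atoms of $C$ into $X$. By Lemma 1 a), in every completion of $E$ some $C\theta_\omega$ is false. Hence $C\models E$. By Lemma 2, also $C\models E'$.

Let $G$ be an LGI of $\{E,E'\}$. Then $C\models G\models E'$, so Lemma 2 gives τ with $C\tau\subseteq G$. Since $G\models E$, for every ω some $G\eta_\omega$ is false in $M_\omega$. Then $C\tau\eta_\omega$ is false in $M_\omega$ as well. We claim that
$$v_\varphi\tau\eta_\omega=b_{\varphi(\omega)}\qquad\text{for all }\varphi\text{ and }\omega.$$
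For projections this is Lemma 1 c). If it holds for φ and ψ, the $nand$ atoms force it for $1-\varphi\psi$. Every Boolean function is obtained from the projections by this operation, which proves the claim.

If $\varphi\ne\psi$, then some $\eta_\omega$ distinguishes $v_\varphi\tau$ from $v_\psi\tau$. So $G$ has at least $2^{|\Omega|}=2^{2^{n^a}}$ variables. □

This argument uses the classical representation of a free algebra inside a direct power (Birkhoff, 1935). Here the two clauses generate the exponentially many factors themselves.

In the rest of the appendix $a=1$, so $\Omega=\{0,1\}^n$.

**Lemma 3.** *If $a=1$ and $B\models E'$, then $B\preceq E'$.*

**Proof:** Some instance of $B$ is false in the completion of $E'$ in which every atom except $u(f)$ is true. So the head of $B$ contains only $u$-atoms.

Let $M''$ be $M'$ with $u$ made true at every element except $f$. Choose $\sigma'$ and $\sigma''$ such that $B\sigma'$ is false in $M'$ and $B\sigma''$ is false in $M''$. Each binary predicate occurs only once in $E'$. Therefore $\sigma'$ and $\sigma''$ agree on every variable $y$ that occurs in a binary atom of $B$. Let $y\sigma$ be their common value. If $u(y)$ is in the body of $B$, then $y\sigma'=t$. If it is in the head, then $y\sigma''=f$.

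Any other variable $y$ occurs only in $u(y)$, and with only one sign, since $B$ is not a tautology. Map it to $t$ if $u(y)$ is in the body, and to $f$ otherwise. Then $B\sigma\subseteq E'$. □

We next encode a grid. Spreading the digits of a coordinate over the factors of a product, and splitting the successor relation by carry position, follows Willard (2010) and ten Cate and Dalmau (2015). In our setting the factors and the carry positions are both too numerous to list, so they are generated by probes.

Let $k=2^n$ and $D=d^k$. The *cells* are the pairs in $\{0,\dots,D-1\}^2$. A pair of cells $(c,c')$ is an *edge of direction* $j\in\{1,2\}$ if $c'$ is obtained from $c$ by adding one to coordinate $j$.

A *tiling system* consists of a finite set Γ of colours, relations $H_1,H_2\subseteq\Gamma^2$, a colour $\gamma_0$ and a set $\Gamma_1\subseteq\Gamma$. A *colouring* is a map χ from cells to Γ with $\chi(0,0)=\gamma_0$ and $\chi(D-1,0)\in\Gamma_1$. It is *correct* on an edge $(c,c')$ of direction $j$ if $(\chi(c),\chi(c'))\in H_j$. A *tiling* is a colouring that is correct on all edges.

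*The positive example.* Use new variables $lt$, $eq$, $gt$, and $g_{\alpha,\beta}$ for $0\le\alpha,\beta<d$. Put
$$J=\{(lt,d-1,0)\}\cup\{(eq,\alpha,\alpha+1)\mid0\le\alpha<d-1\}\cup\{(gt,\alpha,\alpha)\mid0\le\alpha<d\}.$$
Let $E=E[X]$, where $X$ consists of the following atoms.

- $start(eq)$, $left(g_{0,0})$ and $right(g_{d-1,0})$.
- $step_e(s,b_\alpha,s')$ for $e,\alpha\in\{0,1\}$ and $s\in\{lt,eq,gt\}$. Here $s'=s$ if $s\ne eq$. Otherwise $s'$ is $lt$, $eq$ or $gt$ according as $\alpha<e$, $\alpha=e$ or $\alpha>e$.
- $move_1(s,g_{\alpha,\beta},g_{\alpha',\beta})$ and $move_2(s,g_{\beta,\alpha},g_{\beta,\alpha'})$ for $(s,\alpha,\alpha')\in J$ and $0\le\beta<d$.

The clause $E$ has $O(n+d^2)$ literals.

*The negative example.* Regard the members of
$$W=\{z_1,\dots,z_n,\ v_1,\dots,v_n,\ \ell_0,\dots,\ell_n,\ *\}\cup\Gamma$$
as distinct variables, and take four more variables $t,t',f,f'$. The clause $N$ has head $u(f)$, and its body contains $u(t)$ and $u(f')$. Its body also contains every atom permitted by the following table, where $p,q,q'\in W$, $x\in\{t,t'\}$ and $y\in\{f,f'\}$.

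| Atom | Condition |
|---|---|
| $first(p)$ | $p=z_1$ |
| $next(p,q)$ | if $p=z_i$ with $i<n$, then $q=z_{i+1}$ |
| $read(p,q,x,y)$ | if $(p,x,y)=(z_i,t,f)$, then $q=v_i$ |
| $start(p)$ | $p=\ell_0$ |
| $step_e(p,q,q')$ | if $(p,q)=(\ell_{i-1},v_i)$, then $q'=\ell_i$ |
| $move_j(p,q,q')$ | if $p=\ell_n$, then $(q,q')\in H_j$ |
| $left(p)$ | $p=\gamma_0$ |
| $right(p)$ | $p\in\Gamma_1$ |

The clause $N$ has $O((n+|\Gamma|)^3)$ literals.

*Profiles.* A *profile* is a function from Ω to $\mathrm{dom}(E)$. Read $\omega\in\Omega$ as a binary number below $k$, with $\omega(1)$ the most significant bit. We need two kinds of profile.

First, identify a cell with the profile $\omega\mapsto g_{\alpha,\beta}$, where α and β are the digits of weight $d^\omega$ of its two coordinates. Every profile whose values are all of the form $g_{\alpha,\beta}$ is a cell.

Second, let κ be a binary word of length at most $n$. Let $\mathrm{cmp}_\kappa(\omega)$ be $lt$, $eq$ or $gt$ according as the prefix of ω of length $|\kappa|$ is lexicographically smaller than, equal to or greater than κ. Different words give different profiles, since $\mathrm{cmp}_\kappa$ has the value $eq$ exactly on the extensions of κ.

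The definitions of $step_e$ and $J$ give two facts.

**(F1)** If $|\kappa|=i-1<n$, then $step_e(\mathrm{cmp}_\kappa(\omega),b_{\omega(i)},s)$ is in $X$ exactly when $s=\mathrm{cmp}_{\kappa e}(\omega)$.

**(F2)** Let $|\kappa|=n$, and let $c,c'$ be profiles. Then $move_j(\mathrm{cmp}_\kappa(\omega),c(\omega),c'(\omega))$ is in $X$ for all ω exactly when $(c,c')$ is an edge of direction $j$ with *carry position* κ. This means that κ is the lowest position at which coordinate $j$ of $c$ has a digit other than $d-1$.

**Lemma 4.** *For every tiling system, the following hold.*

*a) There is a $k$-generalization $C$ of $\{E,E'\}$ such that $C\models N$ only if a tiling exists.*

*b) Let $B$ imply both $E$ and $E'$. Then there is a set $Z$ of edges, with at most as many members as $B$ has variables, such that $B\preceq N$ whenever some colouring is correct on $Z$.*

**Proof:** a) Use new variables $s_\kappa$ for the binary words κ of length at most $n$, and $p_c$ for the cells $c$. Let $C$ be the union of all probes together with the following body atoms:

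- $start(s_\varepsilon)$, where ε is the empty word, and $left(p_{(0,0)})$ and $right(p_{(D-1,0)})$;
- $step_e(s_\kappa,v_{|\kappa|+1},s_{\kappa e})$ for $|\kappa|<n$ and $e\in\{0,1\}$;
- $move_j(s_\kappa,p_c,p_{c'})$ for every edge $(c,c')$ of direction $j$ with carry position κ.

Extend $\theta_\omega$ by $s_\kappa\mapsto\mathrm{cmp}_\kappa(\omega)$ and $p_c\mapsto c(\omega)$. By (F1) and (F2), it maps the new atoms into $X$. So $C$ $k$-subsumes $E$, by Lemma 1 a) and Theorem 1 b). It θ-subsumes $E'$ by Lemma 2.

Suppose that $C\models N$. Then some $C\tau$ is false in the completion of $N$ in which only the body atoms are true. The table gives $z_i\tau=z_i$. Next, $x_i\tau$ lies in $\{t,t'\}$ and satisfies $u$, so it is $t$. Likewise, $y_i\tau$ lies in $\{f,f'\}$ and does not satisfy $u$, so it is $f$.

Hence $v_i\tau=v_i$, and by induction on $|\kappa|$ we get $s_\kappa\tau=\ell_{|\kappa|}$. Every cell lies on an edge, so the last three rows of the table show that $c\mapsto p_c\tau$ is a tiling.

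b) By Lemma 3, there is σ with $B\sigma\subseteq E'$. For each ω, choose $\eta_\omega$ such that $B\eta_\omega$ is false in $M_\omega$. Call $y\sigma$ the *sort* of a variable $y$ of $B$, and call $\omega\mapsto y\eta_\omega$ its profile.

Suppose that the sort of $w$ is the name of the ρ-atom of $E'$. Then $w$ occurs in $B$ only as the first argument of atoms $\rho^l(w,y)$. So each $w\eta_\omega$ names an atom of $E$, which we write as
$$\rho(\pi^w_1(\omega),\dots,\pi^w_h(\omega)).$$
This defines profiles $\pi^w_1,\dots,\pi^w_h$. Whenever $\rho^l(w,y)$ is in the body of $B$, the profile of $y$ is $\pi^w_l$, and its sort is the $l$-th argument of the ρ-atom of $E'$.

If $\rho=move_j$ and $\pi^w_1=\mathrm{cmp}_\kappa$ with $|\kappa|=n$, then $(\pi^w_2,\pi^w_3)$ is an edge of direction $j$, by (F2). Let $Z$ be the set of edges obtained in this way. Each variable $w$ contributes at most one.

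Let χ be a colouring that is correct on $Z$. To each sort $t$, $f$ or $o$ and each profile π we assign a variable of $N$, as follows.

- $\Phi(t,\pi)$ is $t$ if $u(\pi(\omega))$ is true in $M_\omega$ for all ω, and $t'$ otherwise.
- $\Phi(f,\pi)$ is $f$ if $u(\pi(\omega))$ is false in $M_\omega$ for all ω, and $f'$ otherwise.
- $\Phi(o,\pi)$ is $z_i$ if π is constantly $z_i$. It is $v_i$ if π is $\omega\mapsto b_{\omega(i)}$. It is $\ell_{|\kappa|}$ if $\pi=\mathrm{cmp}_\kappa$. It is $\chi(\pi)$ if π is a cell. Otherwise it is $*$.

The cases for the sort $o$ are mutually exclusive.

For $w$ as above, form a ρ-atom $A_w$ whose $l$-th argument is Φ applied to the $l$-th argument of the ρ-atom of $E'$ and to $\pi^w_l$. We check that $A_w$ is permitted by the table. Since $E$ has no $nand$ atoms, the following cases are exhaustive.

- For $first$, $start$, $left$ and $right$, the profile $\pi^w_1$ is, respectively, constantly $z_1$, the profile $\mathrm{cmp}_\varepsilon$, the cell $(0,0)$ and the cell $(D-1,0)$.
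- For $next$, if $\pi^w_1$ is constantly $z_i$, then $\pi^w_2$ is constantly $z_{i+1}$.
- For $read$, the condition follows from Lemma 1 b), applied to each ω.
- For $step_e$, it follows from (F1).
- For $move_j$, if the first argument is $\ell_n$, then $(\pi^w_2,\pi^w_3)\in Z$, and χ is correct on this edge.

So $A_w$ is in the body of $N$. Map each such $w$ to the name of $A_w$, and map every other variable of $B$ to Φ of its sort and profile. This sends every binary atom of $B$ into the body of $N$.

If $u(y)$ is in the body of $B$, then $y$ has sort $t$ and $u(y\eta_\omega)$ is true in every $M_\omega$. So $y$ is mapped to $t$. Similarly, if $u(y)$ is in the head, then $y$ is mapped to $f$. Hence $B\preceq N$. □

**Proof of Theorem 6:** Let $\Gamma=\{0,1\}$, $\gamma_0=0$ and $\Gamma_1=\{1\}$. Let $H_1$ be equality and $H_2=\Gamma^2$. There is no tiling, since the row from $(0,0)$ to $(D-1,0)$ would have to be constant. So the clause $C$ of Lemma 4 a) is consistent, which proves a).

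Suppose that $B$ implies $E$ and $E'$ and has fewer than $D-1$ variables. Then the set $Z$ of Lemma 4 b) omits some edge $((j,0),(j+1,0))$. Give the cells $(0,0),\dots,(j,0)$ the colour 0, and all other cells the colour 1. This colouring is correct on every other edge. So $B\preceq N$, and $B$ is not consistent. This proves b). □

**Proof of Theorem 7:** For membership, list the completions of all examples. With bounded arity this takes exponential time. Compute an LGG $G$ of the complete saturations of the positive examples, in doubly exponential time. If there are no such saturations, let $G$ be a tautology.

By Theorem 1, $G$ implies the positive examples relative to the theory, and every other clause that does so implies $G$. So a consistent clause exists if and only if $G$ is consistent. By Theorem 1 again, $G$ fails to be consistent if and only if it θ-subsumes all complete saturations of some negative example. The required substitutions can be guessed and checked in doubly exponential time. Hence the problem is in co2NEXPTIME.

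For hardness we use the standard encoding of computations by tilings (see van Emde Boas, 1997). Let $L$ be in 2NEXPTIME. From a word $x$ one can compute, in polynomial time, a number $n$ in unary and a tiling system with $\Gamma_1=\Gamma$, such that $x\in L$ if and only if the grid of side $2^{2^n}$ has a tiling. The rows are successive configurations of a machine that first writes $x$, loops when it accepts, and stops when it rejects. Each cell records on which side the head lies, so no further boundary conditions are needed.

Construct $E$ and $N$ with $d=2$, in polynomial time. If there is no tiling, Lemma 4 a) gives a consistent clause. If there is one, Lemma 4 b) shows that every clause implying $E$ and $E'$ also implies $N$. So a consistent clause exists if and only if $x\notin L$. □
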